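\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\OU}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}

\title{\bf The Exact Efficiency Bound for Nonresponse Adjustment When the Outcome Model Cannot Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propensity score weighting corrects for nonresponse without a model for the outcome, and a working outcome model is often added to reduce the variance. With many covariates the working model may be impossible to estimate consistently, and the semiparametric efficiency bound then no longer describes what can be achieved. We determine its exact replacement. Among estimators that are nearly unbiased whatever the outcome regression, the smallest asymptotic variance under the working model equals the classical bound plus the smallest weighted risk of predicting the regression function from the same number of observations. The identity holds for every prior and in minimax form. It requires no parametric structure and no restriction on the dimension. For Gaussian covariates and the usual outcome distributions, it holds for every class of bounded regression functions with Lipschitz constant at most $(\log n)^{1/2-\eta}$, $\eta>0$, and it fails for a class with Lipschitz constant of order $(\log n)^{1/2}$. An explicit estimator based on posterior means attains the Bayes bound, also when the propensity score is unknown and sparse.
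\end{abstract}

\section{Introduction}

Under unit nonresponse, auxiliary variables are observed for the whole sample and the study variable only for the respondents. If the data are missing at random, weighting the respondents by their inverse response probabilities removes the bias without any assumption on the outcome regression. The variance can then be reduced by using covariates that predict the outcome. \citet{SGK} develop this program for high-dimensional covariates. They combine a sparse response model with a spike-and-slab working model for the outcome, and seek an estimator that is optimal under the working model and remains valid without it. This raises a general question: given a working model, or a prior on it, what is the smallest variance that a valid estimator can have?

The answer is classical when the outcome regression can be estimated consistently. It is the semiparametric bound of \citet{RRZ} and \citet{Hahn}, whose survey counterpart is due to \citet{GJ}; see \citet{ADHT} for attainment with general learners. Consistency is a substantive requirement \citep{Klaassen}, and \citet{RR} show that the bound is not uniformly attainable over rich classes. Beyond the consistent case, the exact results known to us concern linear outcome models. \citet{WDTT} express the variance of a linear regression adjustment with Gaussian data through its prediction error, and \citet{VCPP} derive a lower bound for mean estimation from the risk of sparse Gaussian regression. For general function classes, \citet{MWB} bound the excess over the classical variance by twice a weighted prediction error at half the sample size, and give lower bounds up to constant factors. When the prediction error does not vanish, these constants affect the leading term. Nor is it clear that prediction error alone should determine the answer, because the folds of a cross-fitted estimator can be correlated to first order \citep{JMSS}.

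In this paper we prove that, asymptotically,
\begin{equation}\label{slogan}
n\times\text{optimal variance}=\text{classical bound}+\text{optimal prediction risk}.
\end{equation}
The working model may be any collection of conditional distributions that satisfies a boundedness condition and a weak continuity condition, and the prior is arbitrary. Generalized linear models with bounded predictors, Lipschitz neural networks, ensembles of shallow trees and nonparametric classes are covered in any dimension. We also show that (\ref{slogan}) is false in general, and that the continuity condition is sharp up to a power of $\log\log n$. The main difficulty is the lower bound, since a general model offers neither an explicit posterior nor an explicit least favorable direction. We construct such a direction by showing that a product of two posterior means is, approximately, again a posterior mean.

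Section \ref{s:setup} gives the setup and Section \ref{s:method} the estimator. Section \ref{s:asymp} states the Bayes and minimax forms of (\ref{slogan}). Section \ref{s:sparse} treats an unknown sparse propensity score, Section \ref{s:example} gives the counterexample, and Section \ref{s:disc} concludes. The proofs are in the appendices.

\section{Setup}\label{s:setup}

Let $O_i=(X_i,\delta_i,\delta_iY_i)$ be independent copies of $O=(X,\delta,\delta Y)$, where $X$ is a $p$-dimensional covariate, $Y$ is a scalar outcome and $\delta$ is the response indicator. Write $D_N=(O_1,\ldots,O_N)$. We estimate $\theta=E(Y)$ from $D_n$, assuming that
$$\Pr(\delta=1\mid X,Y)=\pi(X).$$
Until Section \ref{s:sparse} the propensity score $\pi$ is known, which can only strengthen a lower bound. The dimension, the law of $X$ and $\pi$ may all depend on $n$.

A \emph{working model} is a measurable family $\{f_\beta(y\mid x):\beta\in\cB_n\}$ of conditional densities with respect to a probability measure $\nu$. The index set $\cB_n$ is any standard Borel space. Together with a given law of $X$, each $f_\beta$ determines a law $P_\beta$ with regression function $m_\beta$, mean $\theta_\beta$ and classical efficiency bound
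$$V_\beta=\Var\{m_\beta(X)\}+E\{\Var_\beta(Y\mid X)/\pi(X)\}.$$
We make the following assumptions.
\begin{itemize}
\item[]{\bf (A1)} $\pi(x)\ge 1/B$ for a constant $B$.
\item[]{\bf (A2)} $1/B\le f_\beta(y\mid x)\le F(y)$, where $\nu$ and $F\ge1$ do not depend on $n$, and $y$ and $F(y)$ have moments of all orders under $\nu$.
\end{itemize}
Condition (A2) holds for normal, Bernoulli and Poisson outcomes with natural parameter in a fixed interval $[-M,M]$: take $\nu$ proportional to $e^{-M|y|}$ times the usual base measure. We enlarge $B$ so that $3\int|y|F\,d\nu\le B$. The letter $C$ denotes constants that depend only on $B$, $F$ and $\nu$.

The estimator should not rely on the working model. Let $\cQ$ be the set of all laws of $(X,Y)$ under which $Y$ given $X$ has a $\nu$-density bounded by $3F$. The law of $X$ and the dependence of $Y$ on $X$ are otherwise unrestricted. We call $\hat\theta$ \emph{valid} if, for some $c>0$ and all large $n$,
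\begin{equation}\label{valid}
\sup_{Q\in\cQ}|E_Q(\hat\theta)-E_Q(Y)|\le n^{-1/2-c}.
\end{equation}
Its performance under the working model is measured by the excess variance
$$\cE_n(\hat\theta,\beta)=nE_\beta(\hat\theta-\theta_\beta)^2-V_\beta .$$

We compare this with a prediction problem. A predictor $g(x;D_N)$ has risk
$$r_N(g,\beta)=E_\beta\left[\frac{1-\pi(X)}{\pi(X)}\{g(X;D_N)-m_\beta(X)\}^2\right],$$
where $X$ is independent of $D_N$. The Bayes risk for a prior $\Pi$ on $\cB_n$ and the minimax risk are
$$R_N(\Pi)=\inf_g\int r_N(g,\beta)\,d\Pi(\beta),\qquad R_N^*=\inf_g\sup_{\beta\in\cB_n}r_N(g,\beta).$$
Both are nonincreasing in $N$. Noninteger sample sizes are rounded down.

\section{Bayesian model-assisted propensity score estimation}\label{s:method}

For a function $g$, let
$$\psi(O;g)=g(X)+\frac{\delta}{\pi(X)}\{Y-g(X)\}.$$
Since $E\{\psi(O;g)\mid X,Y\}=Y$, this is unbiased for $\theta$ whenever $g$ is computed from other units. Fix $\varepsilon\in(0,1/8)$ and let $\cI=\{\lfloor(1-\varepsilon)n\rfloor+1,\ldots,n\}$. Given predictors $g=(g_N)$ with $|g_N|\le B$, define
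\begin{equation}\label{est}
\hat\theta_\varepsilon(g)=\frac1{n!}\sum_\sigma\frac1{|\cI|}\sum_{N\in\cI}\psi\big\{O_{\sigma(N)};\,g_{N-1}(\cdot\,;O_{\sigma(1)},\ldots,O_{\sigma(N-1)})\big\},
\end{equation}
where $\sigma$ runs over all orderings of the sample. Sequential estimators and their symmetrization go back to \citet{Raj} and \citet{Murthy}.

For each ordering, the terms $\psi-\theta$ in (\ref{est}) are martingale differences with bounded variance. Hence, for every $Q\in\cQ$,
\begin{equation}\label{robust}
E_Q\{\hat\theta_\varepsilon(g)\}=E_Q(Y),\qquad \Var_Q\{\hat\theta_\varepsilon(g)\}\le C/(\varepsilon n).
\end{equation}
Using $M$ random orderings in place of all of them adds at most $C/(\varepsilon nM)$ to the variance.

Given a prior $\Pi$, we use the posterior mean $\bar m_N(x)=E\{m_\beta(x)\mid D_N\}$, which attains $R_N(\Pi)$. It depends on neither $\pi$ nor the law of $X$. Under a spike-and-slab prior it is the model-averaged prediction. The resulting estimator is denoted by $\hat\theta_\varepsilon(\bar m)$.

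\section{Asymptotic properties}\label{s:asymp}

One more condition is needed. It says that a slight random perturbation of the covariates has little effect on the conditional law of the outcome. Put $\tau=(\log\log n)^3/\log n$ and $\rho=1-\tau$.
\begin{itemize}
\item[]{\bf (A3)} $X=\Psi_n(W)$ for a measurable map $\Psi_n$ and a standard normal vector $W$ of any finite dimension. With $X'=\Psi_n\{\rho W+(1-\rho^2)^{1/2}\tilde W\}$, where $\tilde W$ is an independent copy of $W$,
$$\omega_n=\sup_{\beta\in\cB_n}E\int\{f_\beta(y\mid X)-f_\beta(y\mid X')\}^2d\nu(y)\longrightarrow0 .$$
\end{itemize}
Consider the three outcome families mentioned after (A2), and suppose that the natural parameter is an $L_n$-Lipschitz function of $W$. By the Hermite expansion, the perturbation changes it by at most $2\tau L_n^2$ in mean square. Thus (A3) holds whenever
\begin{equation}\label{lip}
L_n^2=o\{\log n/(\log\log n)^3\}.
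\end{equation}
For $X\sim N(0,\Sigma)$ this includes all linear predictors $x^\top\beta$ with $\beta^\top\Sigma\beta\le L_n^2$, truncated at a fixed level, whether sparse or dense. Discrete covariates are also allowed. If $X_j=\mathrm{sign}(W_j)$, each coordinate is flipped with probability $O(\tau^{1/2})$. Then (A3) holds for truncated linear predictors with coefficients of bounded Euclidean norm, and for averages of bounded decision trees of depth $o(\tau^{-1/2})$.

\begin{theorem}\label{t:bayes}
Under (A1)--(A3), the following hold for each fixed $\varepsilon$, with $o(1)$ terms that are uniform over all priors $\Pi$ on $\cB_n$.
\begin{enumerate}
\item Every valid estimator satisfies
$$\int\cE_n(\hat\theta,\beta)\,d\Pi(\beta)\ge R_{(1+\varepsilon)n}(\Pi)-C\varepsilon-o(1).$$
\item The unbiased estimator $\hat\theta_\varepsilon(\bar m)$ satisfies
$$\int\cE_n\{\hat\theta_\varepsilon(\bar m),\beta\}\,d\Pi(\beta)\le R_{(1-\varepsilon)n}(\Pi)+C\varepsilon+o(1).$$
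\end{enumerate}
\end{theorem}

Because the prior is arbitrary, it may be least favorable. This gives a frequentist statement.

\begin{theorem}\label{t:minimax}
Under (A1)--(A3), for each fixed $\varepsilon$, every valid estimator satisfies
$$\sup_{\beta\in\cB_n}\cE_n(\hat\theta,\beta)\ge R^*_{(1+\varepsilon)n}-C\varepsilon-o(1),$$
and there are predictors $g$ such that
$$\sup_{\beta\in\cB_n}\cE_n\{\hat\theta_\varepsilon(g),\beta\}\le R^*_{(1-\varepsilon)n}+C\varepsilon+o(1).$$
In particular, if $R^*_{tn}\to R(t)$ for $t$ near $1$ and $R$ is continuous at $1$, then
$$\inf_{\hat\theta\ \mathrm{valid}}\ \limsup_{n\to\infty}\ \sup_{\beta\in\cB_n}\big\{nE_\beta(\hat\theta-\theta_\beta)^2-V_\beta\big\}=R(1).$$
\end{theorem}

Both theorems are proved in Appendix \ref{a:main}. The factors $1\pm\varepsilon$ allow for prediction risks that drop abruptly at a critical sample size. A point mass prior has $R_N(\Pi)=0$, and Theorem \ref{t:bayes} then returns the classical bound. By Theorem \ref{t:minimax}, the classical bound becomes uniformly attainable at the sample size at which the regression function becomes learnable, to within a factor arbitrarily close to one.

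\begin{remark}\rm
The theorems turn any exact formula for a prediction risk into an efficiency bound. For example, take a constant propensity score, Gaussian covariates with $p$ proportional to $n$, and a generalized linear working model with independent spike-and-slab coefficients. Then $R_N(\Pi)$ is a multiple of the excess Bayes generalization error, whose limit is studied by \citet{BKMMZ}.
\end{remark}

\begin{remark}\rm
The proof has three steps. First, side information of size $o(n)$ splits the prior into components under which inner products of posterior means are nearly deterministic. This device comes from the study of Bayesian inference by spin glass methods \citep{Montanari,Barbier}; Lemma \ref{l:pure} is a version that assumes nothing about the prior. Second, we find a perturbation of $P_\beta$ whose score has posterior mean close to $\psi(O;\bar m)-\theta$. This requires writing the product of $\bar m(x)$ and the predictive density as a single posterior mean. The tensor decomposition used there is related to the regularity lemma of \citet{DS}. Third, a recursion in the sample size converts this statement about one observation into a sharp bound on the Fisher information of the whole sample.
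\end{remark}

\section{Optimal estimation with a sparse propensity score}\label{s:sparse}

Now suppose that $\pi$ is an unknown member of a finite class $\cG_n$ of functions with values in $[1/B,1]$, where
\begin{equation}\label{entropy}
\log|\cG_n|\le n^{1/2-5c}\quad\text{for some }c\in(0,1/10).
\end{equation}
The main example is $\pi(x)=G(x^\top\phi)$, with a Lipschitz link $G$ and at most $s$ nonzero bounded coefficients. Rounding $\phi$ to a grid of mesh $n^{-10}$ gives $\log|\cG_n|=O\{s\log(pn)\}$. If the covariates have bounded first moments, the rounding changes the law of the data by only $O(n^{-8})$ in total variation.

Substituting an estimate of $\pi$ into (\ref{est}) creates a bias. We remove it by the balancing device of \citet{WS}; see also \citet{Gu}. Split the sample into folds $I_1,I_2,I_3$ of size $\lfloor\varepsilon n\rfloor$ and the remainder $I_0$. Let $\PP_j$ denote the average over $I_j$.
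\begin{itemize}
\item[S1.] Let $\hat\pi$ minimize $\PP_1(\delta-\varpi)^2$ over $\varpi\in\cG_n$. Put $u_\varpi=\varpi/\hat\pi-1$ and
$\hat\cG=\{\varpi\in\cG_n:\PP_1(\varpi-\hat\pi)^2\le n^{-1/2-4c}\}$.
\item[S2.] Let $\hat\theta_0$ be $\hat\theta_\varepsilon(\bar m)$ computed on $I_0$ with $\hat\pi$ in place of $\pi$. Let $\hat g$ be the average, over $\sigma$ and $N$, of the predictors that it uses.
\item[S3.] Let $\mu\in[-2B,2B]^{I_3}$ be the vector of smallest Euclidean norm such that
$$\big|\PP_3(u_\varpi\mu)-\PP_2\{u_\varpi\delta(Y-\hat g)/\hat\pi\}\big|\le n^{-1/2-2c}\quad\text{for all }\varpi\in\hat\cG,$$
with $\mu=0$ if there is none. Set $\tilde\theta=\hat\theta_0-\PP_3\{(\delta/\hat\pi-1)\mu\}$.
\end{itemize}

\begin{theorem}\label{t:sparse}
Assume (A1)--(A3) and (\ref{entropy}). For every $\pi\in\cG_n$, the estimator $\tilde\theta$ is valid, and its mean squared error is $O(1/n)$ uniformly over $\cQ$. Moreover,
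$$\int\cE_n(\tilde\theta,\beta)\,d\Pi(\beta)\le R_{(1-4\varepsilon)n}(\Pi)+C\varepsilon+o(1).$$
\end{theorem}

The proof is in Appendix \ref{a:sparse}. In view of Theorem \ref{t:bayes}, not knowing a sparse response model costs nothing to first order. No minimum signal strength or selection consistency is required.

\section{A counterexample}\label{s:example}

Condition (\ref{lip}) cannot be relaxed by more than its $\log\log n$ factor.

\begin{theorem}\label{t:counter}
Let $\pi=1/2$ and $Y\in\{-1,1\}$. For every $a\in(0,1/2]$ there is a working model with $X\sim N(0,I_p)$ that satisfies (A2), has $2a(\log n)^{1/2}$-Lipschitz regression functions, and has the following property. For some $\eta>0$, some exactly unbiased estimator $\hat\theta$ and some prior $\Pi$,
$$\sup_{\beta\in\cB_n}\cE_n(\hat\theta,\beta)\le R_{(1+\eta)n}(\Pi)-\eta\le R^*_{(1+\eta)n}-\eta$$
for all large $n$.
\end{theorem}

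The proof is in Appendix \ref{a:counter}. At this level of roughness the covariate space can be divided into cells of probability of order $1/n$, each with its own parameter. Two units in the same cell are strongly informative about each other. A deliberately suboptimal predictor can then make their contributions negatively correlated, and the gain exceeds the loss in prediction.

\section{Discussion}\label{s:disc}

Under (A1)--(A3), the efficiency of valid nonresponse adjustment is determined by a prediction problem, even when that problem has no consistent solution. No valid use of a working prior improves to first order on inserting its posterior mean into (\ref{est}).

The results have three limitations. They concern mean squared error, and we have not established a limit distribution or confidence intervals. Condition (A2) forces the regression functions to be bounded, so a linear working model is covered only after truncating its predictor. Finally, the posterior mean may be expensive to compute, and the best variance attainable in polynomial time remains open.

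\clearpage
\appendix
\noindent{\LARGE\bf Appendices}

\section{Reduction to pure priors}\label{a:pure}

In Appendices \ref{a:pure}--\ref{a:main} we take $X=W$ and denote its law by $\gamma$. This is no restriction. Observing $W$ changes neither the posterior nor $V_\beta$, and if the law of $(W,Y)$ is in $\cQ$, so is that of $(\Psi_n(W),Y)$.

For a function $u(x,y)$, we write $|u(x)|$ for the $L^2(\nu)$ norm of $u(x,\cdot)$ and $\|u\|$ for the $L^2(\gamma\times\nu)$ norm. For a random variable, $\|Z\|_2^2=EZ^2$. An expectation without subscript is over $\beta\sim\Pi$, a sample $O_1,O_2,\ldots$ from $P_\beta$, and an independent $X$. A bar with subscript $N$ denotes the posterior mean given $D_N$. The subscript $N,-i$ means that $O_i$ is left out. Nonrespondents do not affect the posterior. Put
$$v_N=v_N(\Pi)=\int V_\beta\,d\Pi+R_N(\Pi)\le C .$$
Throughout, $n$ is large and all bounds are uniform in the prior. We use the parameters
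$$w=n^{-1/400},\qquad \ell=\lceil wn\rceil,\qquad K=\lceil w^{-2}\rceil,\qquad d=\lceil2\tau^{-1}\log\log n\rceil .$$
They satisfy
\begin{equation}\label{pars}
w^\tau\to0,\qquad \rho^d\le(\log n)^{-2},\qquad (3/\tau)^d=n^{o(1)} .
\end{equation}

\subsection*{A smoothed product}

We recall some facts of Gaussian analysis \citep[Chapter 1]{Nualart}. Let $H$ be the Euclidean space containing $X$. Each $u\in L^2(\gamma)$ has a Hermite expansion $u=\sum_j\mathsf I_j(u_j)$, with symmetric tensors $u_j\in H^{\otimes j}$ and $\|u\|^2=\sum_j|u_j|^2$. The map $\mathsf I_j$ extends by symmetrization to a contraction on $H^{\otimes j}$. If $\otimes_r$ denotes contraction over $r$ indices, then
$$\mathsf I_i(u_i)\mathsf I_j(v_j)=\sum_{r\le i\wedge j}\left\{\binom ir\binom jr\binom{i+j-2r}{i-r}\right\}^{1/2}\mathsf I_{i+j-2r}(u_i\otimes_rv_j).$$
The operator $\OU u(x)=E\{u(X')\mid X=x\}$ multiplies $u_j$ by $\rho^j$. By hypercontractivity it is a contraction from $L^2(\gamma)$ to $L^q(\gamma)$ for $q\le1+\rho^{-2}$, and in particular for $q=2+2\tau$. The $L^4$ norm of a polynomial of degree $d$ is at most $3^{d/2}$ times its $L^2$ norm.

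Let $\mathsf P$ be the projection on polynomials in $x$ of degree at most $d$. For $u\in L^2(\gamma)$ and $v\in L^2(\gamma\times\nu)$, define $\Gamma(u,v)=\mathsf P\OU(\OU u\cdot\OU v)$. The product formula gives
\begin{equation}\label{gamma}
\Gamma(u,v)=\sum_{s+t\le d}\rho^{s+t}\binom{s+t}s^{1/2}\mathsf I_{s+t}\{M_s(u)M_t(v)^*\}.
\end{equation}
Here $M_s(u)$ is the operator from $\bigoplus_{r\ge0}H^{\otimes r}$ to $H^{\otimes s}$ whose $r$th block is $\rho^{r+s}\binom{r+s}s^{1/2}u_{r+s}$, read as a matrix. The operator $M_t(v)$ is defined in the same way and maps into $H^{\otimes t}\otimes L^2(\nu)$. Formula (\ref{gamma}) is immediate for polynomials. It extends by continuity, using hypercontractivity on the left and the next bound on the right. Since $\binom{r+s}s\rho^{2r}(1-\rho^2)^s\le1$ and $1-\rho^2\ge\tau$,
\begin{equation}\label{gammanorm}
\|M_s(u)\|_{\HS}\le\tau^{-s/2}\|u\|,\qquad\text{and hence}\qquad\|\Gamma(u,v)\|\le n^{o(1)}\|u\|\,\|v\|.
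\end{equation}

Take singular value decompositions, measurable in $\beta$,
\begin{equation}\label{svd}
M_s(m_\beta)=\sum_l u_{sl}\otimes e_{sl},\qquad M_t(f_\beta)=\sum_l u'_{tl}\otimes e'_{tl}.
\end{equation}
In each sum the vectors $e$ are orthonormal (or zero), and the vectors $u$ are orthogonal with nonincreasing norms.

Let $\cA$ be the following list of functions of $\beta$: the density $f_\beta$, and all vectors in (\ref{svd}) with $s,t\le d$ and $l\le K$. We regard them as taking values in the unit ball of one Hilbert space, after dividing $f_\beta$ by a constant and the vectors $u,u'$ by a factor $n^{o(1)}$. Let $\cN$ be the set of multiples of $\ell$ in $[0,2n]$. Both $\cA$ and $\cN$ have at most $n^{0.01}$ elements.

\subsection*{Side information}

Call a prior \emph{pure} if $\theta_\beta$ lies almost surely in an interval of length $1/n$ and
\begin{equation}\label{pure}
E\|\Cov(a\mid D_N)\|_{\op}\le w^{20},\qquad \Var\langle\bar a_N,\bar b_N\rangle\le w^{20}\qquad(a,b\in\cA,\ N\in\cN).
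\end{equation}

\begin{lemma}\label{l:pure}
For every prior $\Pi$ there is a random element $\xi$, independent of the data given $\beta$, such that the conditional law $\Pi_\xi$ of $\beta$ is pure with probability $1-o(1)$. Moreover, the posterior means $\bar m_N^\xi$ under $\Pi_\xi$ satisfy
\begin{equation}\label{cheap}
\sum_{N\le2n}E\|\bar m_N^\xi-\bar m_N\|^2\le Cn^{0.9}.
\end{equation}
\end{lemma}

\begin{proof}
We use three standard identities. Let $A$ be a bounded random vector observed through $\eta_s=sA+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion, and let $A_s=E(A\mid\eta_{[0,s]})$.
\begin{itemize}
\item[(a)] The log likelihood ratio of $\eta_{[0,t]}$ given $A$ to its marginal law is
$\frac12\int_0^t|A-A_s|^2ds+\int_0^t\langle A-A_s,d\mathsf B_s\rangle$ \citep{Kailath}.
\item[(b)] The mutual information is $I(A;\eta_{[0,t]})=\frac12\int_0^tE|A-A_s|^2ds$ \citep{Duncan}.
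\item[(c)] $\frac d{ds}E|A-A_s|^2=-E\|\Cov(A\mid\eta_{[0,s]})\|_{\HS}^2$ \citep{PP}.
\end{itemize}
We may assume that the elements of $\cA$ lie in a finite-dimensional space, since a suitable projection changes them by less than $n^{-10}$ in mean square. Let $\cA'=\{(a\pm b)/2:a,b\in\cA\}$. Let $A$ stack the elements of $\cA'$, so that $|A|^2\le2n^{0.02}$, and let $\eta$ be as above.

\emph{Step 1.} Put $h=n^{2/3}$. The function $s\mapsto\sum_{N\in\cN}E|A-E(A\mid D_N,\eta_{[0,s]})|^2$ is nonincreasing and at most $2n^{0.03}$. Hence there is a $\lambda\le n^{5/6}$ such that it drops by at most $n^{-0.135}$ on $[\lambda,\lambda+h]$.

\emph{Step 2.} Fix $a\in\cA'$ and $N\in\cN$, and put $\tilde a=E(a\mid D_N,\eta_{[0,\lambda]})$. Apply (a), conditionally on $(D_N,\eta_{[0,\lambda]})$, to the increments of the $a$-component of $\eta$ on $[\lambda,\lambda+h]$. Call the log likelihood ratio $\iota$. By Step 1, the conditional means in (a) are within $n^{-0.135}$ of $\tilde a$ in mean square. The stochastic integral has variance at most $4h$. Therefore
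$$E\big(2\iota/h-|a-\tilde a|^2\big)^2\le Cn^{-0.135}.$$
By Bayes' formula, $\iota$ depends on $D_N$ only through the logarithms of two integrals of the likelihood $b\mapsto\prod_if_b(Y_i\mid X_i)^{\delta_i}$, against measures that do not involve $D_N$. Deleting $O_i$ changes each logarithm by at most $\log\{BF(Y_i)\}$. The Efron--Stein inequality gives $\Var(\iota\mid\beta,\eta)\le Cn$, so $2\iota/h$ has conditional variance $O(n^{-1/3})$. Consequently
$$E\big(|a-\tilde a|^2-q_{a,N}\big)^2\le Cn^{-0.135},\qquad q_{a,N}=E\big(|a-\tilde a|^2\mid\beta,\eta\big).$$
Note that $q_{a,N}$ depends only on $(\beta,\eta_{[0,\lambda]})$.

\emph{Step 3.} Let $\zeta$ list $\theta_\beta$ and all the numbers $|a|^2-q_{a,N}$, rounded to multiples of $1/n$. Its entropy satisfies $\mathrm{Ent}(\zeta)\le Cn^{0.03}\log n$. Apply (b) on $[\lambda,\lambda+h]$ given $(D_N,\eta_{[0,\lambda]})$, with and without further conditioning on $\zeta$. The two mutual informations differ by at most $\mathrm{Ent}(\zeta)$. Combining this with (c),
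\begin{multline*}
\int_\lambda^{\lambda+h}\sum_{N\in\cN}E\Big\{|E(A\mid D_N,\eta_{[0,s]},\zeta)-E(A\mid D_N,\eta_{[0,s]})|^2\\
+\|\Cov(A\mid D_N,\eta_{[0,s]},\zeta)\|_{\HS}^2\Big\}\,ds\le n^{0.05}.
\end{multline*}
Choose $s$ at which the integrand is at most $n^{-0.6}$, and let $\xi=(\eta_{[0,s]},\zeta)$.

For $\bar a=E(a\mid D_N,\xi)$ we now have $E|\bar a-\tilde a|^2\le Cn^{-0.135}$ and
$$E\langle a-\bar a,\bar a\rangle^2\le E\|\Cov(a\mid D_N,\xi)\|_{\op}\le n^{-0.3}.$$
Since $|\bar a|^2=|a|^2-|a-\bar a|^2-2\langle a-\bar a,\bar a\rangle$, Step 2 shows that $|\bar a|^2$ is within $Cn^{-0.135}$, in mean square, of an entry of $\zeta$. By polarization, $E\,\Var(\langle\bar a,\bar b\rangle\mid\xi)\le Cn^{-0.135}$ for $a,b\in\cA$. There are at most $n^{0.03}$ triples $(a,b,N)$, and $w^{20}=n^{-0.05}$. By Markov's inequality, $\Pi_\xi$ is pure with probability $1-o(1)$.

\emph{Step 4.} By (b), $I(\xi;\beta)\le n^{0.02}s+\mathrm{Ent}(\zeta)\le n^{0.9}$. The chain rule and data processing give $\sum_NI(\xi;O_{N+1}\mid D_N)\le n^{0.9}$. The $N$th term equals
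$$E\big[\pi(X)\,\mathrm{KL}\{\bar f_N^\xi(\cdot\mid X),\bar f_N(\cdot\mid X)\}\big].$$
For densities $f,f'\le F$, the Cauchy--Schwarz inequality gives
$$\Big\{\int y(f-f')\,d\nu\Big\}^2\le C\int(\sqrt f-\sqrt{f'})^2d\nu\le C\,\mathrm{KL}(f,f').$$
This proves (\ref{cheap}).
\end{proof}

\section{The leave-one-out variance}\label{a:loo}

Let $\bar\psi_N=N^{-1}\sum_{i\le N}\psi(O_i;\bar m_{N,-i})$, and define $c_N$ by
\begin{equation}\label{cN}
NE(\bar\psi_N-\theta_\beta)^2=v_{N-1}+c_N .
\end{equation}
A \emph{block} is an interval $[j\ell,(j+1)\ell]$ with endpoints in $\cN$. Put $\Delta_j=\bar f_{(j+1)\ell}-\bar f_{j\ell}$, and call the block \emph{good} if $E\|\Delta_j\|^2\le w^{3/4}$. Since $\bar f_N$ is a bounded martingale, $\sum_jE\|\Delta_j\|^2\le C$. So at most $Cw^{-3/4}$ blocks are not good.

\begin{lemma}\label{l:loo}
For a pure prior, every good block has $E\|\Delta_j\|^4\le2w^{3/2}$, and $\sum_{N=2}^{2n}|c_N|^{1/2}=o(n)$.
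\end{lemma}

\begin{proof}
\emph{Step 1: a cubic bound on $c_N$.} For fixed $g$, the three terms in
$$\psi(O;g)-\theta_\beta=(m_\beta-\theta_\beta)+\delta(Y-m_\beta)/\pi+(\delta/\pi-1)(m_\beta-g)$$
are orthogonal. Thus the diagonal terms in (\ref{cN}) contribute $v_{N-1}$.

For the off-diagonal terms, let $\bar m$ and $\bar f$ be the posterior means given $O_3,\ldots,O_N$. Adding unit 2 as a respondent changes $\bar f(y\mid X_1)$ by an amount $d_2(y,Y_2)$, and changes $\bar m(X_1)$ by $a_2(Y_2)=\int y\,d_2(y,Y_2)\,d\nu(y)$. Define $d_1$ and $a_1$ symmetrically, and let $\pi_i=\pi(X_i)$. The centered summand of unit 1 is
$$\{\psi(O_1;\bar m)-\theta_\beta\}-(\delta_1/\pi_1-1)\delta_2a_2(Y_2).$$
Both parts have mean zero given $\beta$ and the other units, and the first part does not involve unit 2. The same holds with the units exchanged. Therefore
\begin{equation}\label{cross}
c_N=(N-1)E\{(1-\pi_1)(1-\pi_2)a_1(Y_1)a_2(Y_2)\}.
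\end{equation}

Let $E'$ denote expectation given $X_1,X_2,O_3,\ldots,O_N$, and put $t_i^2=E'|d_i(\cdot,Y_i)|^2$. The conditional density of $(Y_1,Y_2)$ is $\bar f(y_2\mid X_2)\{\bar f(y_1\mid X_1)+d_2(y_1,y_2)\}$. The martingale property gives $\int a_1(y)\bar f(y\mid X_1)\,d\nu=0$. Hence
$$E'(a_1a_2)=E'\Big\{a_2(Y_2)\int a_1(y)\,d_2(y,Y_2)\,d\nu(y)\Big\}.$$
Now $|a_2|\le C|d_2(\cdot,Y_2)|$, and $\int a_1^2d\nu\le BE'a_1^2\le Ct_1^2$. It follows that $|E'(a_1a_2)|\le Ct_1t_2^2\le C(t_1^3+t_2^3)$. By Jensen's inequality and (A1),
\begin{equation}\label{cubic}
|c_N|\le CN\,E|(\bar f_{N-1}-\bar f_{N-2})(X)|^3 .
\end{equation}
As $|\bar f_N(x)|\le C$, this gives $\sum_{N\le2n}|c_N|\le Cn$.

\emph{Step 2: good blocks.} Write
$$\|\Delta_j\|^2=\|\bar f_{(j+1)\ell}\|^2-\|\bar f_{j\ell}\|^2-2\langle\bar f_{j\ell},\Delta_j\rangle .$$
The inner product has second moment at most $CE\|\Cov(f_\beta\mid D_{j\ell})\|_{\op}$. By (\ref{pure}), $\|\Delta_j\|^2$ therefore has standard deviation at most $Cw^{10}$. This proves the first claim. It also gives
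$$\sum_{j\ \mathrm{good}}E\|\Delta_j\|^{2+2\tau}\le\sum_{j\ \mathrm{good}}\big\{(E\|\Delta_j\|^2)^{1+\tau}+Cw^{10}\big\}\le Cw^{3\tau/4}+Cw^9=o(1).$$
Pointwise in $x$, boundedness gives $|\Delta_j|^3\le C(\OU|\Delta_j|)^{2+2\tau}+C|\Delta_j-\OU\Delta_j|^2$. By hypercontractivity, the first term has $\gamma$-integral at most $C\|\Delta_j\|^{2+2\tau}$. For the second term,
$$\sum_jE\|\Delta_j-\OU\Delta_j\|^2\le E\|f_\beta-\OU f_\beta\|^2\le\omega_n .$$
Hence $\sum_{j\ \mathrm{good}}E|\Delta_j(X)|^3=o(1)$.

By Burkholder's inequality for Hilbert-valued martingales, the third moments in (\ref{cubic}), summed over the steps within block $j$, total at most $CE|\Delta_j(X)|^3$. So the $|c_N|$ corresponding to steps in good blocks sum to $o(n)$. There are $O(w^{1/4}n)$ other indices, and their $|c_N|$ sum to at most $Cn$. Apply the Cauchy--Schwarz inequality to each group.
\end{proof}

\section{Products of posterior means}\label{a:prod}

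\begin{lemma}\label{l:prod}
For a pure prior and a good block there are functions $k_\beta(x,y)$ such that
$$E\|\bar k_N-\Gamma(\bar m_N,\bar f_N)\|^2\le w^{5/4}\quad\text{for all $N$ in the block}.$$
Uniformly in $\beta$, they satisfy $\|k_\beta\|\le n^{o(1)}$ and $\|k_\beta\|_{L^4(\gamma\times\nu)}\le n^{1/50}$.
\end{lemma}

\begin{proof}
Let a bar without subscript denote the posterior mean at the right endpoint of the block. Fix $s$ and $t$ and suppress them in (\ref{svd}), writing $M=M_s(m_\beta)$ and $M'=M_t(f_\beta)$. By linearity, $\bar M=M_s(\bar m)$ and $\bar M'=M_t(\bar f)$.

Let $M_K$ and $M'_K$ consist of the first $K$ terms in (\ref{svd}). Then $\|M-M_K\|_{\op}\le K^{-1/2}\|M\|_{\HS}\le n^{o(1)}w$, and likewise for $M'$. These bounds pass to posterior means by convexity. Since $\|UV\|_{\HS}\le\|U\|_{\op}\|V\|_{\HS}$,
$$\|\bar M\bar M'^*-\overline{M_K}\,\overline{M'_K}^{\,*}\|_{\HS}\le n^{o(1)}w .$$

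For random vectors $a$ and $b$, summing over the coordinates of $b$ shows that
$$|E(a\otimes b)-Ea\otimes Eb|^2\le\|\Cov(a)\|_{\op}E|b|^2.$$
Put $q_{ll'}=E\langle\bar e_l,\bar e'_{l'}\rangle\in[-1,1]$. By this inequality and (\ref{pure}), each of the following three approximations has root mean square error at most $n^{o(1)}K^2w^{10}\le w$:
\begin{align*}
\overline{M_K}\,\overline{M'_K}^{\,*}&\approx\sum_{l,l'\le K}\langle\bar e_l,\bar e'_{l'}\rangle\,\bar u_l\otimes\bar u'_{l'}\approx\sum_{l,l'\le K}q_{ll'}\,\bar u_l\otimes\bar u'_{l'}\\
&\approx\sum_{l,l'\le K}q_{ll'}\,\overline{u_l\otimes u'_{l'}} .
\end{align*}
The last expression is a posterior mean. Define $k_\beta$ by the right side of (\ref{gamma}), with $\sum_{l,l'\le K}q_{ll'}u_l\otimes u'_{l'}$ in place of $M_s(u)M_t(v)^*$. Then
\begin{equation}\label{endpoint}
E\|\bar k-\Gamma(\bar m,\bar f)\|^2\le n^{o(1)}w^2 .
\end{equation}

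The tensors $u_l\otimes u'_{l'}$ are orthogonal, so their weighted sum has norm at most $\|M\|_{\HS}\|M'\|_{\HS}$. Thus $\|k_\beta\|\le n^{o(1)}$. For fixed $y$, (\ref{gammanorm}) gives $|u'_l(y)|\le\tau^{-d/2}F(y)$. So $k_\beta(\cdot,y)$ is a polynomial of degree at most $d$ with $L^2(\gamma)$ norm at most $n^{o(1)}K^2F(y)$. As $K^2=O(n^{1/100})$, the $L^4$ bound follows.

Finally, for $N$ in the block, bilinearity and the martingale property give
$$E\{\Gamma(\bar m,\bar f)\mid D_N\}=\Gamma(\bar m_N,\bar f_N)+E\{\Gamma(\bar m-\bar m_N,\bar f-\bar f_N)\mid D_N\}.$$
By (\ref{gammanorm}) and Lemma \ref{l:loo}, the last term has mean square norm at most $n^{o(1)}E\|\Delta_j\|^4\le n^{o(1)}w^{3/2}$. Since $\bar k_N=E(\bar k\mid D_N)$, the lemma follows from (\ref{endpoint}).
\end{proof}

It remains to compare the smoothed product with the actual product. For a function $u(x,y)$, write $u^\circ=u-\int u\,d\nu(y)$. Define
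$$Z_N=\bar m_N\bar f_N-\Gamma(\bar m_N,\bar f_N),\qquad z_N(O)=\delta\,\frac{1-\pi(X)}{\pi(X)}\,\frac{Z_N^\circ(X,Y)}{\bar f_N(Y\mid X)} .$$
Then $E\{z_N(O_{N+1})\mid D_N\}=0$. Let $c'_N=N^{-1}E\{\sum_{i\le N}z_{N,-i}(O_i)\}^2$.

\begin{lemma}\label{l:rem}
For every prior, $\max_{N\le2n}Ez_N(O_{N+1})^2=o(1)$ and $\sum_{N=2}^{2n}c'_N=o(n)$.
\end{lemma}

\begin{proof}
Sums and maxima below are over $N\le2n$. If $a_N$ is adapted and $b_N$ is a martingale with $|b_N|\le b$, then
\begin{equation}\label{carleson}
E\sum_Na_{N-1}^2(b_N-b_{N-1})^2\le b^2E\max_Na_N^2 .
\end{equation}
To see this, replace $a_N^2$ by its running maximum and sum by parts. Then use that $\sum_{N>k}(b_N-b_{N-1})^2$ has conditional mean at most $b^2$ at time $k$. For a process $U_N$, put
$$[U]=E\max_NU_N^2+E\sum_N(U_N-U_{N-1})^2 .$$
If $a_N$ is also a martingale, then (\ref{carleson}) and Doob's inequality give $[ab]\le Cb^2Ea_{2n}^2$.

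Fix $y$. Let $G_N=\OU\bar m_N\cdot\OU\bar f_N$, and split $Z_N=Z'_N+Z''_N$, where
$$Z'_N=\bar m_N\bar f_N-\OU G_N,\qquad Z''_N=(1-\mathsf P)\OU G_N .$$
We can write $\OU G_N(X,y)$ as the average of $\bar m_N(X^{(1)})\bar f_N(y\mid X^{(2)})$, where each $X^{(i)}$ arises from $X$ by two perturbations as in (A3). So $Z'_N(X,y)$ is an average of
$$\{\bar m_N(X)-\bar m_N(X^{(1)})\}\bar f_N(y\mid X)+\{\bar f_N(y\mid X)-\bar f_N(y\mid X^{(2)})\}\bar m_N(X^{(1)}).$$
Each term is the product of a martingale and a bounded martingale. Hence
$$[Z'(X,y)]\le CF(y)^2\{\omega_n+\omega(y)\},\qquad \omega(y)=E\{f_\beta(y\mid X)-f_\beta(y\mid X')\}^2 .$$
Here $\omega(y)\le F(y)^2$ and $\int\omega\,d\nu\le\omega_n$. By the Cauchy--Schwarz inequality, $\int F^4\omega\,d\nu\le C\omega_n^{1/2}$.

Next, $G_N$ is a product of two bounded martingales. Along any fixed partition of $[0,2n]$, its mean square increments therefore sum to at most $CF(y)^2$. The operator $(1-\mathsf P)\OU$ has norm at most $\rho^d$, so the corresponding sum for $Z''$ is at most $C\rho^{2d}F(y)^2$. The same bound holds for $EZ''_0(X,y)^2$. Every interval $[0,N]$ is a union of dyadic intervals, at most one of each length. By (\ref{pars}),
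$$[Z''(X,y)]\le C(\log n)^2\rho^{2d}F(y)^2\le CF(y)^2/(\log n)^2 .$$
Combining the two parts and using Jensen's inequality for the centering,
\begin{equation}\label{Zsmall}
\int F(y)^2\,[Z^\circ(X,y)]\,d\nu(y)=o(1).
\end{equation}
The first claim follows, since $Ez_N(O_{N+1})^2\le CE\|Z_N^\circ\|^2$.

For the second claim, let $z^i=z_{N,-i}(O_i)$ for $i=1,2$. Let $z^i_0$ be the same quantity with both $O_1$ and $O_2$ left out of the posterior. Since $z^i$ has mean zero given the other observations, $E(z^1z^2_0)=E(z^1_0z^2)=0$. Also $E(z_0^1z_0^2)\ge0$, because these two variables are independent and identically distributed given $\beta,O_3,\ldots,O_N$. Thus
$$E(z^1z^2)\le E\{(z^1-z_0^1)(z^2-z^2_0)\}\le E(z^1-z_0^1)^2 .$$
Integrating against the predictive density, which is at least $1/B$, we obtain
$$E(z^1-z^1_0)^2\le CE\|Z^\circ_{N-1}-Z^\circ_{N-2}\|^2+CE\|Z^\circ_{N-2}(\bar f_{N-1}-\bar f_{N-2})\|^2 .$$
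By (\ref{carleson}) and (\ref{Zsmall}), the right side sums over $N$ to $o(1)$. The claim follows from $c'_N=E(z^1)^2+(N-1)E(z^1z^2)$.
\end{proof}

\section{Proofs of Theorems \ref{t:bayes} and \ref{t:minimax}}\label{a:main}

\subsection*{Theorem \ref{t:bayes}, part 1}

We first show that, uniformly over pure priors,
\begin{equation}\label{purelower}
nE(\hat\theta-\theta_\beta)^2\ge v_{(1+\varepsilon)n}/(1+\varepsilon)-o(1).
\end{equation}
Since $v_N\le C$, we may assume that the left side is at most $C$. Fix $\alpha\in(0,1)$.

\emph{Step 1: choice of a block.} Let
$$S_N=\sum_{i\le N}\big\{\psi(O_i;\bar m_{N,-i})-\bar\theta_{N,-i}+z_{N,-i}(O_i)\big\}.$$
Posterior means of $\theta_\beta$ are within $1/n$ of $\theta_\beta$. Hence, for $N\le2n$,
$$\|S_N\|_2\le\{N(v_{N-1}+c_N)\}^{1/2}+(Nc'_N)^{1/2}+2.$$
Call $N$ \emph{regular} if $ES_N^2\le N(v_{N-1}+\alpha)$. By Lemmas \ref{l:loo} and \ref{l:rem}, all but $o(n)$ integers in $[n,(1+\varepsilon)n]$ are regular. So this interval contains a good block $[N_0,N_1]$ such that at least $\ell/2$ integers in $(N_0,N_1]$ are regular. Put $v=v_{N_0}$, and note that $v\ge v_{(1+\varepsilon)n}$.

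\emph{Step 2: the least favorable direction.} Take $k_\beta$ from Lemma \ref{l:prod} for this block, and define
$$h_\beta(x,y)=\frac y{\pi(x)}-\frac{1-\pi(x)}{\pi(x)}\,\frac{k_\beta^\circ(x,y)+m_\beta(x)}{f_\beta(y\mid x)}-\theta_\beta .$$
Then $E_\beta(h_\beta\mid X)=m_\beta(X)-\theta_\beta$, so $h_\beta$ has mean zero. Its norm is at most $n^{o(1)}$ in $L^2(P_\beta)$ and at most $Cn^{1/50}$ in $L^4(P_\beta)$. The corresponding score of the observed data is
$$\dot h_\beta(O)=E_\beta(h_\beta\mid O)=\delta h_\beta(X,Y)+(1-\delta)\{m_\beta(X)-\theta_\beta\}.$$

Let $s_N=E\{\dot h_\beta(O_N)\mid D_N\}$. If $\delta_N=1$, the observation $O_N$ multiplies the posterior by $f_\beta/\bar f_{N-1}$, evaluated at $(X_N,Y_N)$. The ratio $(k^\circ_\beta+m_\beta)/f_\beta$ then has posterior mean
$$\frac{\bar k^\circ_{N-1}+\bar m_{N-1}}{\bar f_{N-1}}=\bar m_{N-1}-\frac{(\bar m_{N-1}\bar f_{N-1}-\bar k_{N-1})^\circ}{\bar f_{N-1}} .$$
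If $\delta_N=0$, the posterior is unchanged. By Lemma \ref{l:prod}, for $N_0<N\le N_1$,
\begin{equation}\label{score}
s_N=\psi(O_N;\bar m_{N-1})-\bar\theta_{N-1}+z_{N-1}(O_N)+e_N,\qquad Ee_N^2\le Cw^{5/4}.
\end{equation}
Each of $s_N$, $\psi-\bar\theta_{N-1}$ and $z_{N-1}$ has mean zero given $D_{N-1}$, and hence so does $e_N$.

For every fixed bounded $g$ we have $E_\beta\{\psi(O;g)\dot h_\beta\}=E_\beta\{\psi(O;g)h_\beta\}=E_\beta(Yh_\beta)$. Taking $N=N_0+1$ in (\ref{score}) and using Lemma \ref{l:rem},
\begin{equation}\label{drift}
E(Yh_\beta)=E\big[\{\psi(O_N;\bar m_{N-1})-\bar\theta_{N-1}\}s_N\big]=v+o(1).
\end{equation}

\emph{Step 3: the Fisher information.} Put
$$\Lambda_N=\sum_{i\le N}\dot h_\beta(O_i),\qquad\bar\Lambda_N=E(\Lambda_N\mid D_N),\qquad J_N=E\bar\Lambda_N^2.$$
The sequence $\bar\Lambda_N$ is a martingale, so $J_N$ is nondecreasing. Each $\bar\Lambda_N$ is symmetric in $O_1,\ldots,O_N$. By exchangeability and (\ref{score}),
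$$J_N=NE(\bar\Lambda_Ns_N)=E(\bar\Lambda_NS_N)+NE\{(\bar\Lambda_N-\bar\Lambda_{N-1})e_N\}.$$
For regular $N\in(N_0,N_1]$, it follows that
\begin{equation}\label{recursion}
J_N\le\{J_NN_1(v+\alpha)\}^{1/2}+Cnw^{5/8}(J_N-J_{N-1})^{1/2}.
\end{equation}

Suppose that $J_{N_0}\ge(1+\alpha)^2N_1(v+\alpha)$. Then the first term in (\ref{recursion}) is at most $J_N/(1+\alpha)$, and so
$$\frac1{J_{N-1}}-\frac1{J_N}\ge\frac{J_N-J_{N-1}}{J_N^2}\ge\frac{\alpha^2}{Cn^2w^{5/4}} .$$
There are at least $wn/2$ regular $N$ in $(N_0,N_1]$. Summing over them gives $J_{N_0}\le Cnw^{1/4}/\alpha^2=o(n)$, which contradicts $J_{N_0}\ge\alpha n$. Therefore
\begin{equation}\label{info}
J_n\le J_{N_0}\le(1+\alpha)^2(1+\varepsilon)(v+\alpha)\,n .
\end{equation}

\emph{Step 4: the information inequality.} Let $h'_\beta$ be $h_\beta$ truncated at $\pm n^{1/2}/4$ and then centered. By the $L^4$ bound, $\|h_\beta-h'_\beta\|_{L^2(P_\beta)}\le n^{-0.4}$. With $c$ from (\ref{valid}), let $t=n^{-1/2-c/2}$. Then $|th'_\beta|\le1/2$, so the law $dQ_\beta=(1+th'_\beta)\,dP_\beta$ belongs to $\cQ$. Its mean is $\theta_\beta+tE_\beta(Yh'_\beta)$.

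The likelihood ratio of $D_n$ under $Q_\beta$ and $P_\beta$ is $\prod_i\{1+t\dot h'_\beta(O_i)\}$. The terms in the expansion of this product are orthogonal. It therefore equals $1+t\Lambda_n$ plus a remainder whose $L^2(P_\beta)$ norm is at most $n^{1+o(1)}t^2+tn^{0.1}$.

Apply (\ref{valid}) to $Q_\beta$ and to $P_\beta$, subtract, average over $\beta$, and divide by $t$. Since $\|\hat\theta-\theta_\beta\|_2\le Cn^{-1/2}$, we obtain from (\ref{drift}) that
$$E\{(\hat\theta-\theta_\beta)\Lambda_n\}=E(Yh_\beta)+O(n^{-c/2+o(1)}+n^{-0.4})=v+o(1).$$
Let $\theta_0=E\theta_\beta$. Since $E(\Lambda_n\mid\beta)=0$, the left side equals
$$E\{(\hat\theta-\theta_0)\bar\Lambda_n\}\le(\|\hat\theta-\theta_\beta\|_2+1/n)\,J_n^{1/2}.$$
By (\ref{info}) and $v^2/(v+\alpha)\ge v-\alpha$,
$$nE(\hat\theta-\theta_\beta)^2\ge\frac{v-\alpha}{(1+\alpha)^2(1+\varepsilon)}-o(1).$$
As $\alpha$ is arbitrary, (\ref{purelower}) follows.

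\emph{Step 5: general priors.} Apply (\ref{purelower}) to $\Pi_\xi$ from Lemma \ref{l:pure} and average over $\xi$. This gives
$$\int\cE_n(\hat\theta,\beta)\,d\Pi\ge ER_{(1+\varepsilon)n}(\Pi_\xi)-C\varepsilon-o(1).$$
By orthogonality, $0\le R_N(\Pi)-ER_N(\Pi_\xi)\le CE\|\bar m^\xi_N-\bar m_N\|^2$. By (\ref{cheap}), this difference is $o(1)$ for some $N$ between $(1+\varepsilon)n$ and $(1+2\varepsilon)n$. Monotonicity in $N$ gives $ER_{(1+\varepsilon)n}(\Pi_\xi)\ge R_{(1+2\varepsilon)n}(\Pi)-o(1)$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof.

\subsection*{Theorem \ref{t:bayes}, part 2}

Posterior means are symmetric in the data. Thus $\hat\theta_\varepsilon(\bar m)$ is the average, over $N\in\cI$ and over subsamples of size $N$, of the leave-one-out estimator $\bar\psi_N$. For a pure prior, Minkowski's inequality and Lemma \ref{l:loo} give
$$n^{1/2}\|\hat\theta_\varepsilon(\bar m)-\theta_\beta\|_2\le\frac1{|\cI|}\sum_{N\in\cI}\Big(\frac{v_{N-1}+|c_N|}{1-\varepsilon}\Big)^{1/2}\le\Big(\frac{v_{(1-\varepsilon)n}}{1-\varepsilon}\Big)^{1/2}+o(1).$$
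For a general prior, apply this to $\Pi_\xi$, and use (\ref{robust}) when $\Pi_\xi$ is not pure. Since $Ev_N(\Pi_\xi)\le v_N(\Pi)$,
$$nE\{\hat\theta_\varepsilon(\bar m^\xi)-\theta_\beta\}^2\le v_{(1-\varepsilon)n}(\Pi)+C\varepsilon+o(1).$$
Finally, $\hat\theta_\varepsilon(\bar m)-\hat\theta_\varepsilon(\bar m^\xi)$ is the average over orderings of
$$|\cI|^{-1}\sum_{N\in\cI}\{\delta_N/\pi(X_N)-1\}(\bar m^\xi_{N-1}-\bar m_{N-1})(X_N).$$
The summands are orthogonal. By (\ref{cheap}), the mean square is at most $Cn^{0.9}/(\varepsilon n)^2=o(1/n)$, which completes the proof.

\subsection*{Theorem \ref{t:minimax}}

We may restrict attention to predictors bounded by $B$. They form a convex, weakly compact subset of $L^2$ of the dominating measure obtained by taking $f\equiv1$. For each $\beta$, the functions $r_N(g,\beta)$ and $\cE_n\{\hat\theta_\varepsilon(g),\beta\}$ are convex in $g$. They are norm continuous by dominated convergence, and hence weakly lower semicontinuous.

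The minimax theorem of \citet{Fan} allows the minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. With suprema over finitely supported priors, it gives $R^*_N=\sup_\Pi R_N(\Pi)$ and
$$\min_g\sup_\beta\cE_n\{\hat\theta_\varepsilon(g),\beta\}=\sup_\Pi\min_g\int\cE_n\{\hat\theta_\varepsilon(g),\beta\}\,d\Pi .$$
Both bounds now follow from Theorem \ref{t:bayes}, which is uniform in $\Pi$. Letting $\varepsilon\to0$ gives the last assertion.

\section{Proof of Theorem \ref{t:sparse}}\label{a:sparse}

Fix $Q\in\cQ$ with regression function $m$. Constants may now depend on $\varepsilon$. Put
$$\kappa=n^{1/2-5c},\qquad r=n^{-1/2-4c},\qquad b(\varpi)=E_X\{u_\varpi(m-\hat g)\},$$
where $E_X$ integrates over a new covariate only. Call an event \emph{almost certain} if its complement has probability $O(n^{-k})$ for every $k$, uniformly in $Q$. All variables below have polynomially bounded moments, so such complements are negligible.

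The least squares property gives $\PP_1(\hat\pi-\pi)^2\le2\PP_1\{(\delta-\pi)(\hat\pi-\pi)\}$. By Hoeffding's inequality and a union bound, $\PP_1(\hat\pi-\pi)^2=O(\kappa/n)=o(r)$ almost certainly. In that case $\pi\in\hat\cG$. Bernstein's inequality, applied to all pairs in $\cG_n$, shows that almost certainly $E_Xu_\varpi^2=O(r)$ for all $\varpi\in\hat\cG$.

We may truncate $Y$ at $\pm n^c$, since all its moments are bounded. On folds independent of $I_1$, Bernstein's inequality then bounds deviations, uniformly over $\hat\cG$, by $O\{(r\kappa/n)^{1/2}+n^c\kappa/n\}=O(r)$. Also, $u_\varpi\delta(Y-\hat g)/\hat\pi$ has conditional mean $b(\varpi)+E_X\{u_\varpi u_\pi(m-\hat g)\}=b(\varpi)+O(r)$. So almost certainly, uniformly over $\hat\cG$,
\begin{equation}\label{bal}
\PP_2\{u_\varpi\delta(Y-\hat g)/\hat\pi\}=b(\varpi)+O(r),\qquad\PP_3\{u_\varpi(m-\hat g)\}=b(\varpi)+O(r).
\end{equation}
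Thus $\mu_i=(m-\hat g)(X_i)$ is feasible in S3. The selected $\mu$ consequently satisfies $\PP_3(u_\pi\mu)=b(\pi)+O(n^{-1/2-2c})$.

Let $\hat\theta_\pi$ be $\hat\theta_\varepsilon(\bar m)$ computed on $I_0$ with the true $\pi$. Then
$$\tilde\theta-\hat\theta_\pi=\{\hat\theta_0-\hat\theta_\pi-b(\pi)\}-\PP_3\{(\delta-\pi)\mu/\hat\pi\}+\{b(\pi)-\PP_3(u_\pi\mu)\}.$$
The first term is an average over orderings of means of martingale differences with variance $O(r)$. It has mean zero and variance $O(r/n)$. The second term has mean zero and variance $O\{\Pr(\mu\ne0)/n\}$, because $\mu$ depends on $I_3$ only through the covariates. The third term is almost certainly $O(n^{-1/2-2c})$. Together with (\ref{robust}), this proves validity and the bound on the mean squared error.

Now let $\beta\sim\Pi$. Condition on the covariates and response indicators in $I_1$, which are independent of $\beta$. From each training sample used in S2, the vector $\{E_X(u_\varpi m_\beta)\}_{\varpi\in\hat\cG}$ can be estimated by the sample means of $u_\varpi\delta Y/\pi$, with expected maximal error $O(r)$. By Jensen's inequality, the expected error of a posterior mean, in any norm, is at most twice that of any other estimator. Averaging over the training samples gives $E\max_{\varpi\in\hat\cG}|b(\varpi)|=O(r)$.

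By (\ref{bal}) and Markov's inequality, $\mu=0$ with probability tending to one. Hence $nE(\tilde\theta-\hat\theta_\pi)^2\to0$. The proof of part 2 of Theorem \ref{t:bayes} applies unchanged to $\hat\theta_\pi$, whose training samples have size at least $\lfloor(1-4\varepsilon)n\rfloor$. This gives the stated bound.

\section{Proof of Theorem \ref{t:counter}}\label{a:counter}

Let $p=\lceil n/\lambda\rceil$, where $\lambda>0$ is a small constant chosen below. Define
$$b_l(x)=\mathrm{sign}(x_l)\min\Big\{1,\ (\log p)^{1/2}\big(|x_l|-\max_{j\ne l}|x_j|\big)_+\Big\},\qquad l=1,\ldots,p.$$
These functions are supported on disjoint cells of probability $1/p$. For $\beta\in\{-1,1\}^p$, put $m_\beta=a\sum_l\beta_lb_l$ and $f_\beta(y\mid x)=1+ym_\beta(x)$, with $\nu$ uniform on $\{-1,1\}$. Then (A2) holds. The function $m_\beta$ is continuous and piecewise linear, with gradient norm at most $a(2\log p)^{1/2}\le2a(\log n)^{1/2}$.

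Let $k(x,x')=\sum_lb_l(x)b_l(x')$ and $\kappa_j=nEk(X_1,X_2)^j$. Then $\kappa_j=(n/p)\{\sum_lEb_l(X)^j\}^2$. This vanishes for odd $j$, and $\kappa_2\le\lambda$. The gap between the two largest of the $|X_j|$, multiplied by $(2\log p)^{1/2}$, converges in law to a standard exponential variable. Hence $\kappa_4\ge c_0\lambda$ for an absolute constant $c_0>0$.

Put $H=a^2k-a^4k^2/2$ and
$$\hat\theta=\frac1n\sum_{i=1}^n\psi(O_i;g_i),\qquad g_i(x)=\sum_{j\ne i}\delta_jY_jH(x,X_j).$$
This estimator is unbiased under every law. The derivation of (\ref{cross}) applies to any symmetric leave-one-out predictor. Since $\pi=1/2$, it gives
$$\cE_n(\hat\theta,\beta)=E_\beta\{g_1(X_1)-m_\beta(X_1)\}^2+\frac{n-1}4E_\beta\{Y_1Y_2H(X_1,X_2)^2\}.$$
Within a cell, $m_\beta(x)m_\beta(x')=a^2k(x,x')$. Let $\sigma^2=Em_\beta(X)^2$, which does not depend on $\beta$. Up to $o(1)$, the first term is
$$\sigma^2-a^4\kappa_2+\tfrac12\big(a^4\kappa_2+\tfrac14a^8\kappa_4\big)+O(\lambda^2),$$
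where the last part comes from triples of units in one cell. Up to $o(1)$, the second term is $-a^8\kappa_4/4$. Thus, uniformly in $\beta$,
$$\cE_n(\hat\theta,\beta)=\sigma^2-a^4\kappa_2/2-a^8\kappa_4/8+O(\lambda^2)+o(1).$$

Let $\Pi$ be uniform, so that $R_N(\Pi)=\sigma^2-E\bar m_N(X)^2$. If the cell of $X$ contains no respondent, then $\bar m_N(X)=0$. If it contains only the respondent $j$, then $\bar m_N(X)=a^2k(X,X_j)Y_j$. It contains two or more respondents with probability at most $(N/p)^2$. Hence, for $\eta\le1$,
$$R_{(1+\eta)n}(\Pi)\ge\sigma^2-(1+\eta)a^4\kappa_2/2-4\lambda^2 .$$
It follows that
$$R_{(1+\eta)n}(\Pi)-\sup_\beta\cE_n(\hat\theta,\beta)\ge c_0a^8\lambda/8-\eta\lambda-O(\lambda^2)-o(1),$$
with an absolute constant in the $O(\lambda^2)$ term. Choosing first $\lambda$ and then $\eta$ small makes the right side exceed $\eta$.

\end{document}
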